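# Agnostically Learning Automata without Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that performs a single walk in an unknown environment and predicts each output before seeing it. The learner has neither a reset nor a teacher. The environment may be probabilistic, time-varying, adversarial and computationally unbounded. We assume only that it carries at most $S$ bits of memory from one step to the next.

We give a polynomial-time algorithm whose error rate, on a walk of length $S\cdot\mathrm{poly}(n,1/\epsilon)$, exceeds that of the best $n$-state automaton in hindsight by at most $\epsilon$. Nothing is assumed about cover time, mixing, or the form of the noise. All but $\mathrm{poly}(n,1/\epsilon)$ of the learner's moves are fresh coin flips, and no observer with $S$ bits of memory can tell its walk from a random walk with advantage more than $\epsilon$.

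Under a standard assumption on local pseudorandom generators, the few exceptional moves are necessary. Under the same assumption, no efficient learner that draws a nearly random walk in advance can succeed once the memory is as large as the length of the walk.

## 1 Introduction

Consider a robot in an unknown environment. At each step it chooses a move and then sees an output. It can never be returned to an earlier situation, and nobody supplies it with counterexamples. We ask whether it can efficiently learn to predict its environment as well as a small deterministic finite automaton (DFA) can.

Ron and Rubinfeld [27] showed that such a robot can learn its environment exactly under three conditions. The environment must be a small DFA, its cover time must be polynomial, and any errors in the outputs must be independent and of a fixed rate. Exact learning needs some condition of the second kind, because of Angluin's combination-lock automata [1]. With a reset, one avoids this obstacle by settling for approximate learning [2]. Ron and Rubinfeld asked whether their results could likewise be improved by requiring only approximation, and noted that they knew of no natural definition for a learner that performs a single walk.

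The difficulty in finding a definition is that the learner chooses the walk on which it is judged. If it is unrestricted, it may run along one cycle forever and predict perfectly. If it must walk at random, then the task is cryptographically hard (see Daniely and Vardi [10] and Section 6). We propose to require a *nearly* random walk, and to compare the learner's mistakes with those of the best automaton, as in agnostic learning [19]. We show that with this definition all three conditions can be removed.

> **Main result (Theorem 3).** There is a polynomial-time learner such that, in every environment with at most $2^S$ states and for every $T\ge S\cdot\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, with probability at least $1-\delta$,
> $$\text{mistakes of the learner in } T \text{ steps}\ \le\ \text{mistakes of the best } n\text{-state DFA}\ +\ \epsilon T .$$
> All but $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ of the learner's moves are fresh coin flips.

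The environment may know the algorithm, see all past predictions, and change its rules at every step. The automaton is chosen after the walk is over. It may even jump to an arbitrary state from time to time, at a cost of $O(n^2/\epsilon^2)$ in the bound for each jump. The number of states $n$ can be replaced by the *dimension* of the automaton, which may be exponentially smaller.

In particular, every DFA can be learned approximately without reset, whatever its cover time. This remains so when an adversary of bounded memory corrupts the outputs or occasionally displaces the robot (Section 5).

The algorithm has to solve three problems.

The first is orientation. Earlier algorithms use a homing sequence [25, 27], which is of no help when the automaton is only a rough description of the outputs. We cut the walk into short blocks and let the prediction at step $t$ of a block be a weighted vote of the earlier outputs in the block. The right weights form a *kernel* that depends on the moves but not on the unknown state. It therefore suffices to learn the kernel (Section 3.1).

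The second is to learn the kernel from data that change over time. We use observation tables with random rows and columns to compute a compact substitute for the gradient of the loss, and then perform online gradient descent (Sections 3.2 and 3.3). Filling a table requires experiments with words that share long suffixes.

The third is that the experiments take place in an environment that remembers. It might recognize a repeated suffix and answer differently, or be permanently changed by the experiment. We show that experiments performed at secret random times have almost the same distribution as experiments performed on disposable *copies* of the environment (Section 4.1). This replaces the reset, and it is the only place where the bound on memory is used.

**The memory of the environment.** The length of our walk is linear in $S$. Hence for every $\beta>0$ there is a $c>0$ such that, against memory $T^{1-\beta}$, the learner makes at most $T^{1-c}$ more mistakes than the best automaton with $T^c$ states. Section 6 shows, under a cryptographic assumption, that against memory $T$ the excess is $\Omega(T/\log T)$ for every efficient learner that draws a nearly random walk in advance.

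Our hypothesis is not a DFA, and it is not claimed to be accurate on walks that are far from random. The degree of our polynomial is above one hundred, and we have not tried to reduce it. The lower bound does not cover learners whose moves depend on the outputs.

### Other Related Work

We begin with learning without reset. Rivest and Schapire [25] learn any noise-free DFA with the help of counterexamples. They learn permutation automata without such help, in time polynomial in the diversity [26]. Dean et al. [11] allow random outputs, given a distinguishing sequence. Freund et al. [13] extend the results of [27] to outputs whose bias depends on the state, again in time polynomial in the cover time. Balle and Maillard [6] analyze spectral learning from one trajectory, with bounds that depend on mixing. In all of these works the environment belongs to the class being learned. We know of no earlier efficient algorithm that competes with general automata, without reset, when it does not.

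With a reset, automata can be learned in time polynomial in their dimension given counterexamples [7], and DFAs can be learned under persistent random noise [28]. Passive learning is possible when the state labels are random [12] or the transitions are random [9]. If running time is ignored, the randomized weighted majority algorithm [21] competes with all $n$-state automata on every walk.

Several of our tools have precedents.

- Lemma 3.1 adapts the usual analysis of online learning with kernels, and Section 3.3 uses Zinkevich's analysis of gradient descent [29].
- The left-to-right sweep of Section 3.2 is in the tradition of the Kushilevitz–Mansour algorithm [20] and the tensor-train decomposition [24]. Its closest relative is the agnostic learner of Bakshi et al. [5] for matrix product states, which works from copies of a fixed quantum state. Approximating a matrix by the span of sampled columns is due to Frieze, Kannan and Vempala [14].
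- Gopalan, Kalai and Klivans [18] use queries to compress gradients when agnostically learning decision trees. Gheorghiu [15] agnostically learns DNF formulas by preserving the correlation with a fixed comparator, one group of variables at a time. Both need an oracle that has no state.
- The idea that a small memory retains little about a random piece of a long random string goes back to Maurer [22] and to Nisan and Zuckerman [23]. Canetti and Karchmer [8] hide queries from observers that are bounded in time rather than in memory.

## 2 Preliminaries

### 2.1 Basic Definitions

Moves belong to $\{0,1\}$ and outputs to $\{-1,1\}$. The prefix of length $t$ of a word $a$ is denoted by $a_{\le t}$. A DFA is a tuple $M=(Q,\tau,q_0,\gamma)$, with transition function $\tau$ and output function $\gamma:Q\to\{-1,1\}$. We assume that every state is reachable from $q_0$.

The *behavior* of a state $q$ is the function $g_q(w)=\gamma(\tau(q,w))$ on words. Two automata are *equivalent* if their starting states have the same behavior. They then have the same set of behaviors.

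The *dimension* of $M$ is the dimension of the real linear span of its behaviors, that is, the rank of its Hankel matrix. It is at most the number of states, and at most the diversity in the sense of [26]. For example, a shift register of length $d$ has $2^d$ states and dimension at most $d+1$.

**Lemma 2.1** *Let $M$ have dimension at most $d$.*

1. *There are states $q_1,\dots,q_d$, not necessarily distinct, such that every behavior of $M$ equals $\sum_{e=1}^d c_e g_{q_e}$ for some $c_1,\dots,c_d\in[-1,1]$.*
2. *$M$ has at most $2^d$ distinct behaviors. Up to equivalence, there are at most $2^{5d^2}$ such automata.*

**Proof:** Let $d'\le d$ be the dimension. For the first part, take $d'$ behaviors whose determinant, in a fixed basis of the span, has the largest absolute value. Cramer's rule bounds the coefficients by $1$. (This is the barycentric spanner of [4].) Pad the list with states whose coefficients are zero.

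For the second part, choose words $v_1,\dots,v_{d'}$ such that a function in the span is determined by its values on them. Behaviors take the values $\pm1$, so there are at most $2^{d'}$ of them.

Now choose a basis of behaviors that begins with $g_{q_0}$. List its values on the empty word and on all the words $v_j$, $0v_j$ and $1v_j$. These $3d'^2+d'$ bits determine the matrices of the maps $g\mapsto g(0\,\cdot)$ and $g\mapsto g(1\,\cdot)$ on the span, as well as evaluation at the empty word. Hence they determine $g_{q_0}$. Summing over $d'\le d$ gives the bound. ■

For real functions on $\{0,1\}^t$ we write $\langle f,g\rangle=\mathrm E_a[f(a)g(a)]$, where $a$ is uniform, and $\|f\|^2=\langle f,f\rangle$. A function $\kappa$ on $\{0,1\}^t$ is *$d$-separable* if for every $1\le i\le t$ it can be written as
$$\kappa(xw)=\sum_e\alpha_e(x)\beta_e(w),\qquad \sum_e\|\alpha_e\|\,\|\beta_e\|\le d, \tag{1}$$
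where $x\in\{0,1\}^i$ and $w\in\{0,1\}^{t-i}$.

Fix states as in Lemma 2.1. The *kernel* of $M$ consists of the functions
$$\kappa_{st}(a)=\frac1d\sum_{e=1}^d g_{q_e}(a_{\le s})\,g_{q_e}(a),\qquad a\in\{0,1\}^t,\quad 1\le s<t .$$

**Lemma 2.2** *Each $\kappa_{st}$ takes values in $[-1,1]$ and is $d$-separable.*

**Proof:** The first claim is clear. Fix $i$, and view a function of $xw$ as a matrix with rows $x$ and columns $w$. For $s\le t$, the matrix of $a\mapsto g_q(a_{\le s})$ has rank at most $d$. Indeed, it has rank one if $s\le i$, and otherwise its row $x$ is $w\mapsto g_{\tau(q,x)}(w_{\le s-i})$.

Each product in the definition of $\kappa_{st}$ therefore has rank at most $d^2$, and it has norm $1$. Its singular value decomposition has at most $d^2$ terms, whose squared norms sum to $1$. By Cauchy–Schwarz their norms sum to at most $d$. Averaging over $e$ preserves this bound. ■

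The *distance* between two distributions is their total variation distance, and $\mathrm{Ent}$ denotes entropy in bits. We use two standard inequalities.

- By Pinsker's inequality, the distance is at most the square root of the relative entropy.
- By the Azuma–Hoeffding inequality [17], a sum of $m$ variables in $[-1,1]$ exceeds the sum of their successive conditional expectations by more than $x$ with probability at most $e^{-x^2/2m}$.

### 2.2 The Learning Models

#### 2.2.1 The single-walk model

An *environment with memory $S$* has at most $2^S$ states, which are hidden from the learner. Step $t$ proceeds as follows.

1. The learner makes a move $a_t$.
2. The environment draws an output $y_t$ from a distribution determined by $t$, its state, and $a_t$.
3. The learner announces a prediction $p_t$, and then sees $y_t$.
4. The environment draws its next state from a distribution determined by $t$, its state, $a_t$, $y_t$ and $p_t$.

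These distributions are arbitrary. An *observer* is an environment that ignores the predictions, and that accepts or rejects according to its final state. We let the learner toss coins of any rational bias.

After $T$ steps, let $\mathrm{err}$ be the number of steps with $p_t\ne y_t$. Let $\mathrm{err}(M)$ be the number of steps with $g_{q_0}(a_{\le t})\ne y_t$. More generally, let $\mathrm{err}_k(M)$ be the least number of mistakes that $M$ makes on the same walk if it may start in any state and jump to any state at $k$ times, all chosen in hindsight.

The walk is *$\epsilon$-random* if the moves are a function of the learner's coins alone and $\mathrm{Ent}(a_1\dots a_T)\ge(1-\epsilon)T$. The learner is given $d$, $S$, $\epsilon$ and $\delta$. Its goal is to perform an $\epsilon$-random walk on which, with probability at least $1-\delta$, we have $\mathrm{err}\le\mathrm{err}(M)+\epsilon T$ for every $M$ of dimension at most $d$.

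#### 2.2.2 The model with copies

We first solve the problem in an idealized model. Here the walk is uniformly random. It is divided into *blocks* of $L$ steps, and the blocks are grouped into *phases* of equal length.

In each phase the learner may order *experiments*, each specified by a word $w\in\{0,1\}^L$. For each experiment a block of the phase is chosen uniformly. The environment is copied, with its state and its clock, as it stands at the start of that block. The learner performs $w$ on the copy, making predictions as usual. It records the outputs, and the copy is discarded. Different experiments use independent randomness, and the records become available at the end of the phase.

Even in this model the learner does not choose the state in which an experiment starts, and successive phases may behave in unrelated ways.

## 3 Learning with Copies

Let $1/\mu$ be a positive integer, and set
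$$L=(d/\mu)^2,\qquad J=4L^2,\qquad D=36d^2L^4,\qquad N=2JD,\qquad R=LDN. \tag{2}$$
The algorithm runs for $J$ phases and orders $R$ experiments in each.

Fix an automaton $M$ of dimension at most $d$, with kernel $\kappa$. When we discuss one block, we number its steps $1,\dots,L$. The *regret* of the block is
$$\Delta=|\{t:p_t\ne y_t\}|-\min_{q\in Q}|\{t:g_q(a_{\le t})\ne y_t\}| .$$
Thus $M$ is allowed to begin each block in whichever state turns out to be best.

### 3.1 Predicting without a Homing Sequence

A *hypothesis* $H$ is a family of functions $H_{st}:\{0,1\}^t\to\mathbb R$, for $1\le s<t\le L$. It is used as shown in Figure 1. We write $\mathrm{clip}(u)$ for the point of $[-1,1]$ closest to $u$.

> **Procedure Predict**$(H)$
>
> For $t=1,\dots,L$, after the move $a_t$:
> 1. Let $u_t=\mu\sum_{s<t}H_{st}(a_{\le t})\,r_s$.
> 2. Predict $p_t=1$ with probability $(1+\mathrm{clip}(u_t))/2$, and $p_t=-1$ otherwise.
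> 3. Observe $y_t$. Let $r_t=y_t$ if $y_tu_t<1$, and $r_t=0$ otherwise.

Figure 1: Procedure **Predict**

The numbers $r_t$ are determined by $H$ and by the moves and outputs of the block. The next lemma bounds the regret by an expression in which the unknown state no longer appears.

**Lemma 3.1** *For every hypothesis $H$ and every state of the environment at the start of the block,*
$$\mathrm E[\Delta]\le\frac\mu2\Big(L+\sum_{s<t}\mathrm E\big[r_sr_t\,(\kappa_{st}-H_{st})(a_{\le t})\big]\Big).$$

**Proof:** Let $\ell_t=(1-y_t\,\mathrm{clip}(u_t))/2$. Given the past and $a_t$, the prediction and the output are independent. So the expected number of mistakes is $\mathrm E\sum_t\ell_t$. For $g\in\{-1,1\}$ we have
$$\ell_t-\frac{1-y_tg}{2}\le\frac{r_t(g-u_t)}2 . \tag{3}$$
Indeed, if $y_tu_t\ge1$ then $\ell_t=r_t=0$. Otherwise $r_t=y_t$ and $\ell_t\le(1-y_tu_t)/2$.

Let $Z_e=\sum_t r_t\,g_{q_e}(a_{\le t})$. Expanding the squares gives
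$$\sum_e Z_e^2\le dL+2d\sum_{s<t}r_sr_t\,\kappa_{st}(a_{\le t}).$$
By Lemma 2.1, and since $\sqrt L=d/\mu$, every state $q$ satisfies
$$\sum_t r_t\,g_q(a_{\le t})\le\sum_e|Z_e|\le\sum_e\Big(\frac{\sqrt L}2+\frac{Z_e^2}{2\sqrt L}\Big)\le\mu L+\mu\sum_{s<t}r_sr_t\,\kappa_{st}(a_{\le t}).$$
By definition, $\sum_tr_tu_t=\mu\sum_{s<t}r_sr_tH_{st}(a_{\le t})$. All of these relations hold for every outcome of the block. We may therefore sum (3) over $t$ with $g=g_q(a_{\le t})$ for the best state $q$, and then take expectations. ■

### 3.2 Summarizing the Experiments

Fix a pair $s<t$, and let $f(a)$ be the expectation of $r_sr_t$ given that the first $t$ moves are $a$. By Lemma 3.1 we want $\langle f,\kappa_{st}-H_{st}\rangle$ to be small, which suggests moving $H_{st}$ in the direction $f$. However, $f$ is an arbitrary function on $2^t$ points. We shall compute a function $h$ that has a short description and can replace $f$ in this inner product.

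For a space $V$ of functions on $\{0,1\}^{i-1}$, let $V^+$ be the space of functions $g$ on $\{0,1\}^i$ such that $g(\cdot\,0)$ and $g(\cdot\,1)$ both lie in $V$. Its dimension is $2\dim V$.

A *chain* is a sequence of spaces $V_0,\dots,V_t$, where $V_0=\mathbb R$ is the space of functions on the empty word and $V_i\subseteq V_{i-1}^+$. In the *empty chain*, $V_i=\{0\}$ for all $i\ge1$. A function in $V_t$ can be evaluated with $t$ matrix-vector products.

A *table* is a random list of $R$ words $x_{icl}\,w_{ic}$, indexed by $1\le i\le L$, $1\le c\le D$ and $1\le l\le N$. The suffixes $w_{ic}\in\{0,1\}^{L-i}$ and the prefixes $x_{icl}\in\{0,1\}^i$ are uniform and independent. Thus every word of a table is uniform, but the $N$ words of a column $(i,c)$ share a suffix.

Numbers $z_{icl}\in[-1,1]$ are *labels with mean $f$* if two conditions hold. First, they are independent given the table, and the distribution of each is a fixed function of its word. Second, the label of a word $a$ has expectation $f(a_{\le t})$.

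> **Procedure Summarize** (a chain $V_0,\dots,V_t$, a table, labels $z$)
>
> 1. For $i=1,\dots,t$:
>    - (a) Let $U_i=V_{i-1}^+$, using the updated $V_{i-1}$. Let $\Psi$ be an orthonormal basis of $U_i$.
>    - (b) For $c=1,\dots,D$, let $v_{ic}=\frac1N\sum_{l=1}^N z_{icl}\sum_{\psi\in\Psi}\psi(x_{icl})\,\psi$.
>    - (c) Enlarge $V_i$ inside $U_i$, by at most $D$ dimensions, so that every $v_{ic}$ is within $1/(2\sqrt D)$ of $V_i$.
> 2. Return the orthogonal projection $h$ of $\bar v=\frac1D\sum_c v_{tc}$ on $V_t$.

Figure 2: Procedure **Summarize**

In exact arithmetic, step 1(c) can simply add the functions $v_{ic}$ to $V_i$. The tolerance lets us keep all numbers short, as shown in Appendix A. The spaces only grow, and they form a chain again after the call.

**Lemma 3.2** *Suppose that before the call $\dim V_i\le(J-1)D$ for all $i\ge1$, and that the labels have mean $f$. Let $\kappa$ be a fixed $d$-separable function, and let $H$ be a fixed function that lies in $V_t$ before the call. Then*
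$$\mathrm E\|h\|^2\le2\qquad\text{and}\qquad \mathrm E\,\langle f-h,\kappa-H\rangle\le\frac{2Ld+\|\kappa-H\|}{\sqrt D}.$$

**Proof:** Below, $V_i$ denotes the updated space. For $w\in\{0,1\}^{t-i}$, let $f_w(x)=f(xw)$. For a space $V$ of functions on $\{0,1\}^i$, let $P_V$ be the orthogonal projection on $V$. We let it act on $f$ by projecting each $f_w$. With this convention $P_{V_0}f=f$ and $P_{V_{i-1}}f=P_{U_i}f$. Hence
$$\langle f-P_{V_t}f,\kappa\rangle=\sum_{i=1}^t\langle(P_{U_i}-P_{V_i})f,\kappa\rangle . \tag{4}$$

*One term of the sum.* Fix $i$, and condition on the words and labels used in the earlier iterations. This fixes $U=U_i$, and $\dim U\le2JD=N$. Write $v_c=v_{ic}$, and let $w_c$ be the first $t-i$ symbols of $w_{ic}$. The pairs $(w_c,v_c)$ are independent and identically distributed.

Given $w_{ic}$, the function $v_c$ is an average of $N$ independent terms. Each term has expectation $P_Uf_{w_c}$. Its expected squared norm is at most $\mathrm E_x\sum_\psi\psi(x)^2=\dim U\le N$. Since $\|f_w\|\le1$, we obtain
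$$\mathrm E[v_c\mid w_c]=P_Uf_{w_c},\qquad \mathrm E\big[\|v_c\|^2\mid w_c\big]\le2. \tag{5}$$

Decompose $\kappa$ as in (1), and put
$$\xi_e=\mathrm E_w[\beta_e(w)\,P_Uf_w],\qquad \hat\xi_e=\frac1D\sum_c\beta_e(w_c)\,v_c .$$
By (5), $\hat\xi_e$ has expectation $\xi_e$, and $\mathrm E\|\hat\xi_e-\xi_e\|^2\le2\|\beta_e\|^2/D$. By step 1(c),
$$\mathrm E\|\hat\xi_e-P_{V_i}\hat\xi_e\|\le\frac{\mathrm E|\beta_e(w_1)|}{2\sqrt D}\le\frac{\|\beta_e\|}{2\sqrt D}.$$
As $\sqrt2+\frac12<2$, it follows that $\mathrm E\|\xi_e-P_{V_i}\xi_e\|\le2\|\beta_e\|/\sqrt D$.

Since $V_i\subseteq U$, the $i$th term of (4) equals $\sum_e\langle\xi_e-P_{V_i}\xi_e,\alpha_e\rangle$. Its expectation is therefore at most $2d/\sqrt D$. The expectation of the whole sum is at most $2Ld/\sqrt D$.

*The last step.* Condition on $U_t$ and on the suffixes $w_{tc}$. Then $\bar v$ is an average of $ND$ independent terms. Each has expectation $P_{U_t}f$ and expected squared norm at most $N$. So $\mathrm E\|\bar v-P_{U_t}f\|^2\le1/D$ and $\mathrm E\|\bar v\|^2\le2$. Projecting on $V_t$ gives
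$$\mathrm E\|h-P_{V_t}f\|\le1/\sqrt D,\qquad \mathrm E\|h\|^2\le2 .$$
Finally, $H\in V_t$, so $\langle f-P_{V_t}f,H\rangle=0$. Thus
$$\langle f-h,\kappa-H\rangle=\langle f-P_{V_t}f,\kappa\rangle+\langle P_{V_t}f-h,\kappa-H\rangle ,$$
and the lemma follows. ■

### 3.3 Bounding the Regret

The algorithm appears in Figure 3. It keeps its chains from one phase to the next. This ensures that $H_{st}$ always lies in the last space of its chain, as Lemma 3.2 requires.

> **Algorithm Learn-with-Copies**$(d,\mu)$
>
> 1. For each pair $1\le s<t\le L$, set $H_{st}=0$ and create an empty chain.
> 2. For each of $J$ phases:
>    - (a) Draw a new table, and order an experiment for each of its words.
>    - (b) Use Predict$(H)$ in every block and every experiment of the phase.
>    - (c) At the end of the phase, compute $r_1,\dots,r_L$ for every experiment. For each pair $s<t$, call Summarize on the chain of the pair with the labels $r_sr_t$, and let $h_{st}$ be the result.
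>    - (d) For each pair, replace $H_{st}$ by $H_{st}+h_{st}/(2L)$.

Figure 3: Algorithm **Learn-with-Copies**

Fix a pair $s<t$ and drop it from the notation. Let $H^j$ be the function used in phase $j$, and let $h^j$ be the function computed at the end of that phase.

For a block $b$ of phase $j$, let $f_b(a)$ be the expectation of $r_sr_t$ given the whole current hypothesis, the state of the environment at the start of $b$, and that the first $t$ moves are $a$. The moves of the block are uniform given the past. So the term of this pair in Lemma 3.1 is $\langle f_b,\kappa-H^j\rangle$. Let $f^j$ be the average of $f_b$ over the blocks of phase $j$.

Condition on the earlier phases and on the main walk of phase $j$, including its hidden states. None of this depends on the table or on the experiments of phase $j$. It fixes $f^j$, $H^j$ and the chain. Each experiment starts at an independent uniform block, so the labels have mean $f^j$ and Lemma 3.2 applies.

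In particular $\mathrm E\|h^j\|\le\sqrt2$ for all $j$, and therefore $\mathrm E\|\kappa-H^j\|\le1+\sqrt2J/(2L)\le4L$. The lemma now gives
$$\mathrm E\,\langle f^j-h^j,\kappa-H^j\rangle\le\frac{2Ld+4L}{6dL^2}\le\frac1L . \tag{6}$$

By the update rule,
$$\langle h^j,\kappa-H^j\rangle=L\big(\|\kappa-H^j\|^2-\|\kappa-H^{j+1}\|^2\big)+\frac{\|h^j\|^2}{4L}.$$
Summing over $j$ gives $\sum_j\mathrm E\langle h^j,\kappa-H^j\rangle\le L+J/(2L)=3L$. Together with (6),
$$\frac1J\sum_{j=1}^J\mathrm E\,\langle f^j,\kappa-H^j\rangle\le\frac3{4L}+\frac1L\le\frac2L .$$
There are fewer than $L^2/2$ pairs. By Lemma 3.1, the average expected regret of a block is at most $\frac\mu2(L+L)=\mu L$. This proves our first theorem.

**Theorem 1** *For every environment, every phase length, and every DFA of dimension at most $d$, the expected total regret of* Learn-with-Copies *is at most $\mu$ times the length of its walk.*

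## 4 Learning without Reset

We now perform the experiments in the environment itself. The only properties of a table that we use are that it is drawn in advance and that each of its words is uniform.

### 4.1 Hiding the Experiments

A *block process with memory $S$* has at most $2^S$ states. In block $b$ it receives a word of length $L$. It then draws a response, from a finite set, and a next state. Their joint distribution is determined by $b$, the current state and the word. For a fixed $H$, an environment together with Predict$(H)$ is such a process, and its response is the sequence of outputs.

We first consider one experiment in a *stretch* of $K$ blocks, starting from a fixed state. Let $w$ be a uniform word, and let $b$ be a uniform block of the stretch.

- In the *real* run, block $b$ receives $w$ and all other blocks receive fresh uniform words.
- In the *ideal* run, all blocks receive fresh words, and $w$ is given to a copy made at the start of block $b$.

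In both runs, let $o$ be the response to $w$, and let $\sigma'$ be the state of the process at the end of the stretch.

**Lemma 4.1** *The distributions of $(w,o,\sigma')$ in the two runs are at distance at most $\sqrt{S/K}$.*

**Proof:** In both runs the process receives $K$ independent uniform words. Let $\sigma_j$ be its state at the start of block $j$, with $\sigma_{K+1}=\sigma'$. Let $X_j$ be the word and the response of block $j$.

In the real run, $(w,o)=X_b$. In the ideal run, given $b$ and $\sigma_b$, the pair $(w,o)$ has the same distribution as $X_b$ but is independent of $\sigma'$. The relative entropy of the real distribution of $(b,\sigma_b,w,o,\sigma')$ with respect to the ideal one is therefore
$$\frac1K\sum_{j=1}^K I(X_j;\sigma'\mid\sigma_j).$$
Given $\sigma_{j+1}$, the state $\sigma'$ is independent of $(\sigma_j,X_j)$. Hence
$$I(X_j;\sigma'\mid\sigma_j)\le I(X_j,\sigma_{j+1};\sigma'\mid\sigma_j)=\mathrm{Ent}(\sigma'\mid\sigma_j)-\mathrm{Ent}(\sigma'\mid\sigma_{j+1}).$$
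These bounds sum to at most $\mathrm{Ent}(\sigma')\le S$. Pinsker's inequality completes the proof. ■

Next consider a phase of $B$ stretches. Let $w_1,\dots,w_R$ be random words, independent of the process. Each of them is uniform, but they may be arbitrarily correlated. Assign to each an independent uniform block of the phase.

In the ideal run, each word is given to a copy, as in Section 2.2.2. In the real run, it is given to the process itself in its assigned block, and all other blocks receive fresh words. If two words fall in the same stretch, the real run performs no experiments and records default responses. This happens with probability at most $R^2/B$.

Condition on an assignment of the words to distinct stretches, and renumber the words in order of time. Let *hybrid $i$* be the run in which the first $i$ experiments use copies and the others are real. We compare hybrids $i-1$ and $i$.

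Let $\sigma$ and $\sigma'$ be the states at the start and at the end of the stretch of experiment $i$, and let $o_i$ be the response to $w_i$. Let $Y$ consist of all $R$ words and the first $i-1$ responses. Three facts hold in both hybrids.

1. Before this stretch, the process itself has received only fresh words. So $w_i$ is uniform given $\sigma$. Moreover, $(\sigma,Y)$ has the same distribution in the two hybrids.
2. The distribution of $(o_i,\sigma')$ given $(\sigma,Y)$ depends only on $(\sigma,w_i)$.
3. The later responses and the final state are generated from $(Y,\sigma')$ by a rule that is common to the two hybrids.

By the first two facts, the distance between the two distributions of $(\sigma,Y,o_i,\sigma')$ equals the distance between those of $(\sigma,w_i,o_i,\sigma')$. By Lemma 4.1 this is at most $\sqrt{S/K}$. By the third fact, the rest of the run does not increase the distance. Summing over $i$ gives the following.

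**Theorem 2** *Consider a block process with memory $S$, started in any state, and $R$ arbitrarily correlated words, each of which is uniform. The joint distributions of the words, their responses and the final state, in the real and the ideal run of a phase, are at distance at most*
$$R^2/B+R\sqrt{S/K}.$$

This theorem does not involve automata. It applies to every algorithm whose queries are nonadaptive and individually uniform.

### 4.2 Bounding the Error and the Running Time

Let $\mu=1/\lceil5/\epsilon\rceil$, and take the parameters in (2). In addition, set
$$m=\Big\lceil\frac{2(5d^2+\ln(1/\delta))}{\mu^2}\Big\rceil,\qquad W=mJR,\qquad B=\frac{2WR}\mu,\qquad K_0=\Big(\frac{2W}\mu\Big)^2(S+3L).$$
Here $W$ bounds the total number of experiments. We require $T\ge mJBLK_0$. The algorithm appears in Figure 4.

> **Algorithm Learn-without-Reset**$(d,S,\epsilon,\delta,T)$
>
> 1. Let $K=\lfloor T/(mJBL)\rfloor$.
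> 2. For each of $m$ *epochs*, run Learn-with-Copies$(d,\mu)$ afresh, continuing the walk from where it stands. Each phase has $B$ stretches of $K$ blocks, and its experiments are performed as in the real run of Section 4.1.
> 3. In the remaining steps, move at random and predict $1$.

Figure 4: Algorithm **Learn-without-Reset**

Since $K\ge K_0$, the bound of Theorem 2 for memory $S+3L$ is at most $\zeta=\mu/(mJ)$.

**The walk.** The moves do not depend on the outputs. Given the positions and the words of the experiments, all other moves are independent and uniform. The experiments occupy at most $WL\le\mu T$ steps, so the walk is $\epsilon$-random.

An observer is a block process, and in the ideal run it sees a uniformly random walk. Apply Theorem 2 to each of the $mJ$ phases. The acceptance probability of an observer with memory $S$ changes by at most $mJ\zeta=\mu$.

**One epoch.** Fix $M$ and an epoch, and condition on everything that precedes the epoch. Fix a block $b$ of the epoch. Give the environment $3L$ additional bits, in which it records the moves, outputs and predictions of block $b$ and then keeps them. The regret $\Delta_b$ is now a function of the state of the environment at the end of the epoch.

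At each boundary between phases, consider the enlarged state together with the words and responses of the earlier experiments of the epoch. These data determine the current hypothesis. They form a Markov chain, both in the real run and in the model with copies. By Theorem 2, the transition distributions of the two chains are always at distance at most $\zeta$. So the two distributions of the final state are at distance at most $J\zeta\le\mu$.

Since $|\Delta_b|\le L$, the two expectations of $\Delta_b$ differ by at most $2\mu L$. We sum over $b$ and use Theorem 1. In the real run, the expected total regret of the epoch is at most $3\mu$ times its length.

**All epochs and all automata.** Divide the total regret of each epoch by its length. This gives $m$ variables in $[-1,1]$, each with conditional expectation at most $3\mu$. Their average exceeds $4\mu$ with probability at most
$$e^{-m\mu^2/2}\le\delta e^{-5d^2}.$$
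Equivalent automata have the same regret. By Lemma 2.1 and a union bound, with probability at least $1-\delta$ the total regret is at most $4\mu T$ for all automata of dimension at most $d$ simultaneously.

Consider a run of $M$ with $k$ jumps. In a block without a jump, it makes at least as many mistakes as the best state for that block. The other blocks contain at most $kL\le36kd^2/\epsilon^2$ steps. Fewer than $mJBL\le\mu T$ steps remain after the last epoch. Hence $\mathrm{err}\le\mathrm{err}_k(M)+kL+5\mu T$.

**Running time.** There are fewer than $L^2$ chains, and all their spaces have dimension at most $JD$. By Appendix A, each call to Predict or Summarize takes time polynomial in $d$ and $1/\epsilon$. Among the parameters in the bound $mJBLK_0$, only $K_0$ depends on $S$, and it does so linearly.

We have proved the main theorem.

**Theorem 3** *There is a polynomial $p=p(d,1/\epsilon,\log(1/\delta))$ with the following property. Let $d,S\ge1$, let $0<\epsilon,\delta<1$, and let $T\ge S\cdot p$. Algorithm* Learn-without-Reset *performs a single walk of length $T$, and spends time polynomial in $p$ and $\log T$ on each step. Moreover:*

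1. *The walk is $\epsilon$-random, and all but at most $p$ of its moves are fresh coin flips.*
2. *No observer with memory $S$ distinguishes it from a uniformly random walk with advantage more than $\epsilon$.*
3. *In every environment with memory $S$, with probability at least $1-\delta$, every DFA $M$ of dimension at most $d$ and every $k\ge0$ satisfy*
$$\mathrm{err}\le\mathrm{err}_k(M)+\frac{36kd^2}{\epsilon^2}+\epsilon T .$$

*In particular, with probability at least $1-\delta$, we have $\mathrm{err}\le\mathrm{err}(M)+\epsilon T$ for every DFA with at most $d$ states.*

The second property shows that the learner does not meet its goal by making the automata perform badly. Suppose that the environment ignores the predictions, and run the algorithm with memory bound $S+d+1$. An observer can simulate the environment and $M$, and record whether $M$ errs at a given step. So the expectation of $\mathrm{err}(M)$ on the learner's walk is within $\epsilon T$ of its expectation on a truly random walk.

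## 5 Learning in the Presence of Noise

We return to the setting of [27], in which there is a target automaton $M$ and the aim is to predict its *correct* outputs. We assume only that $M$ has dimension at most $d$. By Lemma 2.1 we may take it to have at most $2^d$ states.

The noise is produced by an adversary with memory $S$, which sees the state of $M$, the moves and the past predictions. Together they form an environment with memory $S+d$, and we run the algorithm with this bound. Let $y_t^*$ be the correct output at step $t$, and let $\mathrm{err}^*$ be the number of steps with $p_t\ne y^*_t$.

**Arbitrary errors.** Suppose that the adversary flips $C$ outputs, and moves the robot to a state of its choice $k$ times. Then $\mathrm{err}_k(M)\le C$ and $\mathrm{err}^*\le\mathrm{err}+C$. Theorem 3 therefore bounds $\mathrm{err}^*$.

**Errors of bounded probability.** Suppose instead that there are no displacements, and that each output is flipped with conditional probability at most $1/2-\alpha$. The adversary chooses this probability anew at every step, after seeing the move. Run the algorithm with accuracy $\alpha\epsilon$ and confidence parameter $\delta/2$.

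Let $X_t=\mathbf 1[p_t\ne y_t]-\mathbf 1[y^*_t\ne y_t]$. If $p_t=y_t^*$, then $X_t=0$. Otherwise its expectation, given the past, $a_t$ and $p_t$, is at least $2\alpha$. By Theorem 3 and the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$2\alpha\cdot\mathrm{err}^*\le\sum_tX_t+\sqrt{2T\ln(2/\delta)}\le2\alpha\epsilon T .$$
The last step uses $T\ge m\ge2\ln(2/\delta)/(\alpha\epsilon)^2$.

**Stopping with a hypothesis.** In the latter setting, the learner can also stop and hand over a predictor for a fresh random walk of a given length $T'$. Use the preceding bound with $\epsilon/3$ in place of both $\epsilon$ and $\delta$, so that $\mathrm E[\mathrm{err}^*]\le2\epsilon T/3$. Take $T$ to be a multiple of $mJBL$ that also satisfies $T\ge3T'(WL+mJ)/\epsilon$.

Stop after a number of steps chosen uniformly from $\{0,\dots,T-1\}$. Hand over the current $H$ and the history of the current block. The predictor keeps applying Predict$(H)$, block after block, to the outputs it observes.

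With probability at least $1-\epsilon/3$, the learner's next $T'$ steps would have included no step of an experiment and no last step of a phase. In that case the test has the same distribution as the learner's own continuation. Each step belongs to at most $T'$ of the $T$ possible test windows. So the expected error rate on the test is at most $\mathrm E[\mathrm{err}^*]/T+\epsilon/3\le\epsilon$.

We summarize these three consequences.

**Theorem 4** *Let the target be any DFA of dimension at most $d$, and let the noise come from an adversary with memory $S$. Each of the following can be achieved on a single $\epsilon$-random walk, in time polynomial in $d$, $S$, $1/\epsilon$, $\log(1/\delta)$ and, where they appear, $1/\alpha$ and $T'$.*

1. *With probability at least $1-\delta$, we have $\mathrm{err}^*\le2C+36kd^2/\epsilon^2+\epsilon T$, where $C$ is the number of flipped outputs and $k$ is the number of displacements.*
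2. *If there are no displacements and each flip has conditional probability at most $1/2-\alpha$, then $\mathrm{err}^*\le\epsilon T$ with probability at least $1-\delta$.*
3. *In the latter case, the learner can stop and output a predictor whose expected error rate on the correct outputs is at most $\epsilon$, along a uniformly random walk of length $T'$ from the current state.*

## 6 When the Environment Remembers the Whole Walk

We show that the walk must be longer than the memory of the environment. We use the assumption that Goldreich's generator [16] is pseudorandom on most hypergraphs (see, e.g., [3]). The distinguishing circuit may depend on the hypergraph.

**Assumption.** *For every integer $c>1$ there are an integer $k$ and a predicate $P:\{0,1\}^k\to\{-1,1\}$ such that the following holds for every polynomial $s$. Let $G$ be a list of $\nu^c$ independent uniform $k$-tuples of distinct elements of $\{1,\dots,\nu\}$. With probability $1-o(1)$ over $G$, no circuit of size $s(\nu)$ distinguishes $(P(x_e))_{e\in G}$, for uniform $x\in\{0,1\}^\nu$, from a uniform string with advantage more than $1/3$.*

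Daniely and Vardi [10] used automata that compute this generator to prove hardness for uniform examples. We must also deal with the learner's departures from a random walk. The environment will remove them by rejection sampling.

Consider a learner that runs in time polynomial in $n$ and performs a $(1/\log^2n)$-random walk of length $T$, where $n\le T\le n^{c-1}$. Take $k$ and $P$ from the assumption. Let $\nu=2^\ell$ be the largest power of two that is at most $n/2^k$.

**The automaton.** Cut the walk into $Z=\lfloor T/(k\ell)\rfloor$ segments of $k\ell$ moves and a remainder. Read segment $j$ as a $k$-tuple $e_j$ of indices. For $x\in\{0,1\}^\nu$, let $M_x$ output $P(x_{e_j})$ at the end of segment $j$, and $1$ at all other times. It needs to store only the bits of $x$ selected so far in the segment, a partial index, and the output at the end of a segment. So it has at most $2^k\nu\le n$ states.

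**The environment.** Let $\pi_j$ be the distribution of $e_j$ given $e_1,\dots,e_{j-1}$. Let $\pi$ be the uniform distribution on tuples of distinct indices. The environment stores all the moves, which takes $T$ bits, and hence knows $\pi_j$. At the end of segment $j$ it *accepts* with probability $\min(1,\pi(e_j)/\pi_j(e_j))$, and in that case it outputs $P(x_{e_j})$. All its other outputs are $1$.

The probability of rejecting segment $j$, given the earlier segments, is the distance between $\pi_j$ and $\pi$. By the chain rule, the expected relative entropies of the $\pi_j$, with respect to the uniform distribution on all tuples, sum to at most $T/\log^2n$. By the inequalities of Pinsker and Jensen, the expected number of rejections is at most
$$Z\left(\frac{k^2}\nu+\sqrt{\frac{T}{Z\log^2n}}\right)=o(Z).$$
The automaton $M_x$ errs only at the ends of rejected segments. So $\mathrm E[\mathrm{err}(M_x)]=o(Z)$.

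**The learner's mistakes.** Put $e'_j=e_j$ if segment $j$ is accepted. Otherwise draw $e_j'$ with probability proportional to $\max(\pi-\pi_j,0)$. Given all earlier tuples and decisions, $e_j'$ has distribution exactly $\pi$. Thus $e'_1,\dots,e'_Z$ can be padded to a list $G$ distributed as in the assumption. The learner's coins, the decisions and $G$ are jointly independent of $x$.

Choose $x$ uniformly. Fix the learner's coins, the decisions, and a list $G$ for which the conclusion of the assumption holds. Let $j$ be an accepted segment. The learner's prediction at its end is computed by a circuit of polynomial size from the first $j-1$ bits of $(P(x_e))_{e\in G}$. On a uniform string, this circuit guesses the $j$th bit with probability $1/2$. So the learner is right with probability at most $5/6$.

It follows that $\mathrm E[\mathrm{err}]\ge(1/6-o(1))Z$. Fixing a suitable $x$ gives the last theorem.

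**Theorem 5** *Suppose that the assumption holds. Consider any learner that runs in time polynomial in $n$ and performs a $(1/\log^2n)$-random walk of length $T\ge n$. For all large $n$ there are an environment with memory $T$ and a DFA $M$ with at most $n$ states such that*
$$\mathrm E[\mathrm{err}-\mathrm{err}(M)]=\Omega(T/\log n).$$

With $\epsilon=\delta=1/\log^2n$, Theorem 3 gives an expected excess of at most $2T/\log^2n$. So the factor $S$ in its bound on $T$ cannot be replaced by $S^{1-\beta}$ for any constant $\beta>0$.

If the walk is uniformly random, the environment above needs to remember only the current segment, which takes $O(\log n)$ bits. Hence the exceptional moves in Theorem 3 cannot be dropped either.

## References

[1] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control*, 51:76–87, 1981.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

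[3] B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. In *STOC*, 2016.

[4] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74:97–114, 2008.

[5] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. arXiv:2411.04283.

[6] B. Balle and O.-A. Maillard. Spectral learning from a single trajectory under finite-state policies. In *ICML*, 2017.

[7] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.

[8] R. Canetti and A. Karchmer. Covert learning: How to learn with an untrusted intermediary. In *TCC*, 2021.

[9] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.

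[10] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021. arXiv:2101.08303.

[11] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18:81–108, 1995.

[12] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. In *STOC*, 1993.

[13] Y. Freund, M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, and R. Schapire. Efficient algorithms for learning to play repeated games against computationally bounded adversaries. In *FOCS*, 1995.

[14] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM*, 51:1025–1041, 2004.

[15] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

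[16] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC Report TR00-090, 2000.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[18] P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

[19] M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17:115–141, 1994.

[20] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22:1331–1348, 1993.

[21] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

[22] U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology*, 5:53–66, 1992.

[23] N. Nisan and D. Zuckerman. Randomness is linear in space. *Journal of Computer and System Sciences*, 52:43–52, 1996.

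[24] I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33:2295–2317, 2011.

[25] R. Rivest and R. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

[26] R. Rivest and R. Schapire. Diversity-based inference of finite automata. *Journal of the ACM*, 41:555–589, 1994.

[27] D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27:69–96, 1997.

[28] D. Ron and R. Rubinfeld. Learning fallible deterministic finite automata. *Machine Learning*, 18:149–185, 1995.

[29] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Implementing Summarize with Rational Numbers

**Representation.** For each $i$ we store an orthonormal basis of $V_{i-1}^+$ whose first members form a basis of $V_i$. A member of the basis of $V_i$ is never changed once it has been included.

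As $\phi$ ranges over the basis of $V_{i-1}$, the functions $xb\mapsto\phi(x)$ and $xb\mapsto(-1)^b\phi(x)$ form an orthonormal basis of $V_{i-1}^+$. The stored basis is expressed in terms of these functions by a rational orthogonal matrix $O_i$. When $V_{i-1}$ grows, we extend $O_i$ by an identity block. All basis functions can then be evaluated exactly on a given word, with $i$ matrix-vector products.

**Step 1(c).** We treat the functions $v_{ic}$ one at a time. Let $\rho=1/(2\sqrt D)$. Let $v$ be the vector of coordinates of $v_{ic}$ on the basis members outside the current $V_i$. Since $\sum_\psi\psi(x)^2\le2^i$ for every $x$, we have $\|v\|\le2^{L/2}$. If $\|v\|\le\rho$, there is nothing to do.

Otherwise let $u=v/\|v\|\pm e_1$, where $e_1$ is the first coordinate vector and the sign is chosen so that $\|u\|\ge1$. The reflection $I-2uu^{\top}/(u^{\top}u)$ maps $e_1$ to $\mp v/\|v\|$. Round $u$ to $O(L+\log N)$ bits per coordinate. The reflection defined by the rounded vector is rational and exactly orthogonal. It maps $e_1$ to a unit vector whose span is within $\rho$ of $v$. Apply this reflection to the basis members outside $V_i$, and add the first of them to $V_i$.

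**Length of the numbers.** Within an epoch, each $O_i$ is a product of at most $JD$ such reflections, so its entries have polynomial length. The functions $v_{ic}$, $h$ and $H$ are obtained from these entries, and from labels in $\{-1,0,1\}$, by polynomially many matrix products and sums. Their coordinates therefore have polynomial length as well.
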